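# Kantorovich's theorem on non-Abelian Lie groups under a directional Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Newton's method for a map from a connected Lie group with a left-invariant metric to its Lie algebra, under a Lipschitz condition imposed only in the direction of motion. Let $K$ be the constant of this condition, let $\beta$ bound the first step, and let $\mu$ measure the failure of the metric to be bi-invariant. The method converges if $K\beta e^{\mu\beta}\le1/2$. For bi-invariant metrics this is the sharp criterion $K\beta\le1/2$, whereas on the Heisenberg group no bound on $K\beta$ alone suffices. Under this criterion, and also under the classical one of Wang and Li (2007), the location of the zero, the a priori error bounds and the optimal uniqueness radius are obtained in exponential coordinates without commutativity. Under the classical criterion the zero is also unique in the Kantorovich metric ball. The recursion between consecutive errors that Wang and Li proved for Abelian groups holds for all maps satisfying their criterion if and only if the metric is bi-invariant.

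**Key words:** Newton's method, Lie group, Kantorovich's theorem, Directional Lipschitz condition, Uniqueness ball

## INTRODUCTION

Eigenvalue computations and problems with orthogonality constraints lead to equations on manifolds, and often on Lie groups (Mahony, 1996; Edelman *et al.*, 1998). On Riemannian manifolds, Newton's method has a semi-local theory modelled on the one in Banach spaces (Kantorovich and Akilov, 1982; Wang, 1999); see (Ferreira and Svaiter, 2002; Li and Wang, 2008).

On a Lie group one can move along one-parameter subgroups instead of geodesics. Owren and Welfert (2000) proved local quadratic convergence of the resulting method. Wang and Li (2007, Theorem 2) proved convergence under the criterion $L\beta\le1/2$, where $L$ is a Lipschitz constant of the normalized differential and $\beta$ is the length of the first step. For Abelian groups they also located the zero, estimated the errors in exponential coordinates and, in their Theorem 4, found the uniqueness radius.

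Later work treats Smale's theory (Li *et al.*, 2009), optimization problems (Wang and Li, 2011), the $L$-average Lipschitz condition (He *et al.*, 2013), and refinements of the constants and domains (Argyros and Hilout, 2015; Argyros and George, 2019). These results control the variation of the differential in operator norm. That variation contains the Lie bracket, so it cannot be small on a non-Abelian group, however simple the equation is (Lemma 1 and Remark 2 below).

We improve the theorem of Wang and Li (2007) in its hypothesis and in its conclusion. Theorem 1 needs only a bound on the second derivative along one-parameter subgroups, together with a factor that depends on the group and equals 1 for bi-invariant metrics. In their example on $SO(N)$, it raises the admissible size of the data from 1 to the best possible value $2\sqrt2$. On the Heisenberg group it admits arbitrarily long first steps.

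Theorems 1 and 3 give the location, a priori error bounds and uniqueness radius of the Abelian theory on every connected Lie group. Theorem 2 shows that the Abelian recursion between consecutive errors extends exactly to the bi-invariant metrics. Theorem 4 proves uniqueness in metric balls under the full Lipschitz condition.

The majorant functions we use are those of Wang (1999), and the continuation of a local inverse along a path is classical (Ortega and Rheinboldt, 1970). The Cartan–Schouten connections were related to Newton's method by Mahony and Manton (2002). For a bi-invariant metric the iteration is a Riemannian Newton method, and the convergence assertion in that case is close to that of Li and Wang (2008). To our knowledge, the criterion for general left-invariant metrics, the location and uniqueness results for such metrics, and Theorem 2 are new.

## NOTIONS AND PRELIMINARIES

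Let $G$ be a connected finite-dimensional Lie group with identity $e$ and Lie algebra $\mathcal G$. An inner product on $\mathcal G$ defines a complete left-invariant Riemannian metric with distance $d$. Put
$$B(x,r)=\{z:d(x,z)\le r\},\qquad C_r(x)=\{x\exp u:\|u\|\le r\}.$$
Since $d(x,x\exp u)\le\|u\|$, we have $C_r(x)\subset B(x,r)$. Write $X_u$ for the left-invariant field of $u\in\mathcal G$, and set
$$c=\max_{\|u\|=\|v\|=1}\|[u,v]\|,\qquad \mu=\max_{\|u\|=\|v\|=1}|\langle[u,v],v\rangle|\le c.\tag{1}$$
The group is Abelian exactly when $c=0$. The metric is bi-invariant exactly when $\mu=0$, and then the geodesics are the curves $x\exp(su)$ (Milnor, 1976).

By the velocity of a curve $\gamma$ we mean $\xi=\gamma^{-1}\gamma'\in\mathcal G$. A geodesic satisfies $\langle\xi',w\rangle=\langle\xi,[\xi,w]\rangle$ for all $w$ (Arnold, 1966), so $\|\xi'\|\le\mu$ at unit speed.

Parallel transport along a curve for the torsion-free Cartan–Schouten connection is given by
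$$P'(s)=-\tfrac12\operatorname{ad}_{\xi(s)}P(s),\qquad P(0)=I.\tag{2}$$
Let $M_G(r)$ be the supremum of $\|P(s)\|$ over all smooth unit-speed curves and $0\le s\le r$. Since $(\|Pw\|^2)'\le\mu\|Pw\|^2$,
$$1\le M_G(r)\le e^{\mu r/2}.\tag{3}$$
If $[\mathcal G,[\mathcal G,\mathcal G]]=0$, then $P(s)=I-\frac12\int_0^s\operatorname{ad}_\xi$, so $M_G(r)\le1+cr/2$.

Let $f:G\to\mathcal G$ be $C^1$, and write $\mathrm df_x(u)=X_uf(x)$. Newton's method is
$$x_{n+1}=x_n\exp v_n,\qquad v_n=-\mathrm df_{x_n}^{-1}f(x_n).\tag{4}$$
Throughout, $\mathrm df_{x_0}$ is invertible, and
$$F=\mathrm df_{x_0}^{-1}f,\qquad A(x)=\mathrm df_{x_0}^{-1}\mathrm df_x,\qquad\rho(x)=d(x_0,x).$$
The function $k:[0,r]\to[0,\infty)$ is nondecreasing, and positive on $(0,r]$.

**Definition 1** In $B(x_0,r)$, the map $f$ satisfies

(1) the *$k$-Lipschitz condition* if, whenever $\rho(x)+\|u\|\le r$,
$$\|A(x\exp u)-A(x)\|\le\int_{\rho(x)}^{\rho(x)+\|u\|}k;\tag{5}$$

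(2) the *directional $k$-Lipschitz condition* if, whenever $\rho(x)+\|u\|\le r$,
$$\|(A(x\exp u)-A(x))u\|\le\|u\|\int_{\rho(x)}^{\rho(x)+\|u\|}k;\tag{6}$$

(3) the *center $k$-Lipschitz condition* if $\|A(x)-I\|\le\int_0^{\rho(x)}k$ whenever $\rho(x)\le r$.

Condition (1) is essentially the $L$-average condition of He *et al.* (2013). For $k\equiv L$ it follows from the hypothesis of Wang and Li (2007), which is
$$\|A(x')-A(x)\|\le Ld(x,x')\quad\text{whenever }\rho(x)+d(x,x')\le r.\tag{7}$$
For a $C^2$ map, condition (2) holds if $\|X_uX_uF(x)\|\le k(\rho(x))\|u\|^2$ on the ball.

Condition (1) clearly implies (2). It also implies (3). Indeed, along a unit-speed minimizing geodesic $\gamma$ from $x_0$, we have $\gamma(s+\delta)=\gamma(s)\exp u$ with $\|u\|=\delta+O(\delta^2)$. Summing Eq.(5) over fine partitions, and using continuity when $t=r$, gives
$$\|A(\gamma(t))-A(\gamma(s))\|\le\int_s^tk,\qquad0\le s\le t\le r.\tag{8}$$

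**Lemma 1** The center $k$-Lipschitz condition implies $c\le2k(0+)$.

**Proof** It suffices to bound $\|[a,b]\|$ for orthonormal $a,b$. Let $u(\theta)=\varepsilon(a\cos\theta+b\sin\theta)$. The closed curve $x_0\exp u(\theta)$ has velocity
$$\xi=u'-\tfrac12[u,u']+O(\varepsilon^3)=u'-\tfrac12\varepsilon^2[a,b]+O(\varepsilon^3).$$
The derivative of $F$ along this curve is $A\xi$, so $\int_0^{2\pi}A\xi\,\mathrm d\theta=0$. Hence
$$\pi\varepsilon^2\|[a,b]\|\le\int_0^{2\pi}\|(A-I)\xi\|\,\mathrm d\theta+O(\varepsilon^3)\le2\pi\varepsilon^2k(\varepsilon)+O(\varepsilon^3).$$
Divide by $\pi\varepsilon^2$ and let $\varepsilon\to0$. □

The next lemma shows that the directional condition by itself controls the inverse of the differential.

**Lemma 2** Let $M\ge1$, $0\le t<r$ and $M\int_0^tk<1$. Suppose that in $B(x_0,r)$ either the center condition holds, or the directional condition holds and $M\ge M_G(t)$. Then $A(x)$ is invertible for $\rho(x)\le t$, and
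$$\|A(x)^{-1}\|\le\frac{M}{1-M\int_0^tk}.$$

**Proof** The first case follows from the Banach lemma. In the second, join $x_0$ to $x$ by a unit-speed minimizing geodesic $\gamma$, and fix $\delta>0$ with $t+2\delta\le r$. Put
$$F_\varepsilon(z)=\int_G\chi_\varepsilon(g)F(gz)\,\mathrm dg,$$
where the $\chi_\varepsilon$ are smooth probability densities for a right Haar measure, with supports shrinking to $e$. Then $F_\varepsilon$ is smooth. Its differential $A_\varepsilon(z)=\int\chi_\varepsilon(g)A(gz)\,\mathrm dg$ tends to $A(z)$.

For small $\varepsilon$ we have $\rho(g\gamma(s))\le s+\delta$ on the support of $\chi_\varepsilon$. Applying Eq.(6) at these points to small multiples of $u$ gives
$$\|X_uX_uF_\varepsilon(\gamma(s))\|\le k(s+2\delta)\|u\|^2.$$
Let $S_s(u,v)=\frac12(X_uX_v+X_vX_u)F_\varepsilon(\gamma(s))$. Polarization and the parallelogram law, applied to unit vectors, yield $\|S_s(u,v)\|\le k(s+2\delta)\|u\|\|v\|$.

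Since $X_uX_v-X_vX_u=X_{[u,v]}$, Eq.(2) gives
$$\frac{\mathrm d}{\mathrm ds}\big[A_\varepsilon(\gamma(s))P(s)w\big]=\big(X_\xi X_{Pw}-\tfrac12X_{[\xi,Pw]}\big)F_\varepsilon(\gamma(s))=S_s(\xi,Pw).$$
Integrate, then let $\varepsilon\to0$ and $\delta\to0$. With $P=P(\rho(x))$ we obtain $\|A(x)P-I\|\le M\int_0^tk$. The claim follows from $A(x)^{-1}=P(A(x)P)^{-1}$. □

## CONVERGENCE CRITERIA

Fix $\beta>0$ with $\|F(x_0)\|\le\beta$, and fix $M\ge1$. Define the strictly convex function
$$h(t)=\beta-t+M\int_0^t(t-s)k(s)\,\mathrm ds,\qquad0\le t\le r.\tag{9}$$

**Definition 2** *Hypothesis (H)* holds if $f$ satisfies the directional $k$-Lipschitz condition in $B(x_0,r)$, the function $h$ has a zero in $[0,r]$, the smallest being denoted by $r_1$, and one of the following is true:

(a) $f$ satisfies the center $k$-Lipschitz condition in $B(x_0,r_1)$;

(b) $M\ge M_G(r_1)$.

Assume (H). Then $h>0$ and $h'<0$ on $[0,r_1)$. From any point of this interval, Newton's sequence for $h$ increases strictly to $r_1$. Let $\{t_n\}$ be the sequence starting at $t_0=0$. Lemma 2 reads
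$$\|A(x)^{-1}\|\le M/|h'(t)|\qquad\text{if }\rho(x)\le t<r_1.\tag{10}$$

Put $R(x,u)=F(x\exp u)-F(x)-A(x)u$. Suppose that $\rho(x)\le t$, $s\ge0$, $t+s\le r$ and $\|u\|\le\theta s$ with $0\le\theta\le1$. Integrating Eq.(6) and using the monotonicity of $k$, we get
$$\|R(x,u)\|\le\|u\|^2\int_0^1(1-\tau)k(t+\tau\|u\|)\,\mathrm d\tau\le\frac{\theta^2}{M}\big[h(t+s)-h(t)-h'(t)s\big].\tag{11}$$

On an Abelian group the Newton steps can be added to give a single exponential. The following lemma replaces that argument.

**Lemma 3** Assume (H). Let $z\in G$, $t<r_1$ and $1\le m\le M$ satisfy $\rho(z)\le t$ and $\|A(z)^{-1}\|\le m/|h'(t)|$. Put
$$H=F-F(z),\qquad\ell=r_1-t,\qquad D=\{y\in\mathcal G:\|y\|\le h(t)/m\}.$$

(i) For $y\in D$, Newton's method for $H-y$ starting at $z$ is well defined and converges to a point $\psi(y)$. The map $\psi$ is continuous on $D$, $H(\psi(y))=y$, and $\psi(0)=z$.

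(ii) If $x\in C_\ell(z)$ and $H(x)\in D$, then $x=\psi(H(x))$.

(iii) If $\|y\|\le\theta h(t)/m$ with $0\le\theta\le1$, then $\psi(y)\in C_{\theta\ell}(z)$.

**Proof** (i) Denote the iterates by $z_j$ and the steps by $w_j$. Let $\{\tau_j\}$ be Newton's sequence for $h$ with $\tau_0=t$. We claim that
$$\rho(z_j)\le\tau_j,\qquad\|w_j\|\le\tau_{j+1}-\tau_j.\tag{12}$$
This holds for $j=0$ by assumption. If it holds for $j$, then $\rho(z_{j+1})\le\tau_{j+1}$, and Eq.(11) gives
$$\|H(z_{j+1})-y\|=\|R(z_j,w_j)\|\le h(\tau_{j+1})/M.$$
Eq.(10) then gives Eq.(12) for $j+1$. Each $z_j$ depends continuously on $y$, and Eq.(12) makes the convergence uniform on $D$. Since $h(\tau_j)\to0$, assertion (i) follows.

(ii) Write $x=z\exp u$ with $\|u\|\le\ell$, and let $\eta(s)=H(z\exp(su))$. We first show that $\eta$ stays in $D$. For $0\le s_1<s_2\le1$, Eq.(6) gives
$$\|\eta'(s_2)-\eta'(s_1)\|\le\ell^2\int_{s_1}^{s_2}k(t+s\ell)\,\mathrm ds\le\frac\ell m\big[h'(t+s_2\ell)-h'(t+s_1\ell)\big].$$
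So for each unit vector $p$, the function
$$s\mapsto\langle p,\eta(s)\rangle+h(t+s\ell)/m$$
is convex on $[0,1]$. It is at most $h(t)/m$ at both ends. As $h\ge0$ on $[t,r_1]$, we conclude that $\eta(s)\in D$.

The set $J=\{s\in[0,1]:z\exp(su)=\psi(\eta(s))\}$ is closed and contains 0. If $s\in J$ and $s<1$, then $\rho(z\exp(su))<r_1$. By Eq.(10), $H$ is injective near this point. The two continuous curves defining $J$ have the same image under $H$, so they agree near $s$. Hence $J=[0,1]$.

(iii) For $\|u\|\le\theta\ell$, Eq.(11) gives
$$\|A(z)^{-1}(y-R(z,u))\|\le\frac{\theta h(t)+\theta^2\big(|h'(t)|\ell-h(t)\big)}{|h'(t)|}\le\theta\ell.$$
By Brouwer's theorem, the map $u\mapsto A(z)^{-1}(y-R(z,u))$ has a fixed point $u$ in this ball. Then $H(z\exp u)=y$, and (ii) shows that $z\exp u=\psi(y)$. □

**Theorem 1** Let $G$ be any connected Lie group with a left-invariant metric, and assume (H). Then Newton's method Eq.(4) is well defined, $\|v_n\|\le t_{n+1}-t_n$, and $\{x_n\}$ converges to a zero $x^*\in C_{r_1}(x_0)$ of $f$. For every $n\ge0$ there is $u_n\in\mathcal G$ with $x_n=x^*\exp u_n$. Choosing $u_n$ of least norm, we have
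$$d(x_n,x^*)\le\|u_n\|\le r_1-t_n,\qquad\frac{\|u_{n+1}\|}{r_1-t_{n+1}}\le\left(\frac{\|v_n\|}{t_{n+1}-t_n}\right)^2.\tag{13}$$
If the metric is bi-invariant, then also
$$\frac{\|u_{n+1}\|}{r_1-t_{n+1}}\le\left(\frac{\|u_n\|}{r_1-t_n}\right)^2.\tag{14}$$

**Proof** Apply Lemma 3 with $(z,t,m)=(x_0,0,1)$ and $y=-F(x_0)$. This gives convergence to a zero $x^*\in C_{r_1}(x_0)$, so $\|u_0\|\le r_1$. By Eq.(12), $\rho(x_n)\le t_n$ and
$$\theta_n:=\|v_n\|/(t_{n+1}-t_n)\le1.$$

Eq.(11) gives $\|F(x_{n+1})\|=\|R(x_n,v_n)\|\le\theta_n^2h(t_{n+1})/M$. By Eq.(10), Lemma 3 applies with $(z,t,m)=(x_{n+1},t_{n+1},M)$ and $y=-F(x_{n+1})$. The Newton sequence in the lemma is now a tail of $\{x_n\}$, so $\psi(y)=x^*$. Part (iii), with $\theta=\theta_n^2$, gives $u_{n+1}$ and Eq.(13).

Suppose now that the metric is bi-invariant. Then $\|u_n\|=d(x_n,x^*)$. Moreover $\exp$ is 1-Lipschitz, because its left-trivialized differential $\int_0^1e^{-s\operatorname{ad}_u}\mathrm ds$ is an average of isometries. Therefore
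$$\|u_{n+1}\|=d(x_n\exp v_n,\,x_n\exp(-u_n))\le\|u_n+v_n\|.$$
The equation $F(x^*)=0$ means that $u_n+v_n=A(x_n)^{-1}R(x_n,-u_n)$. Apply Eqs.(10) and (11) with $t=t_n$ and $s=r_1-t_n$. Since
$$\frac{h(r_1)-h(t_n)-h'(t_n)(r_1-t_n)}{|h'(t_n)|}=r_1-t_{n+1},$$
we obtain Eq.(14). □

For $L>0$ and $\lambda=L\beta\le1/2$, the zeros of $\beta-t+Lt^2/2$ are
$$r_1=\frac{1-\sqrt{1-2\lambda}}L\le2\beta,\qquad r_2=\frac{1+\sqrt{1-2\lambda}}L.$$

**Corollary 1** Let $L\beta\le1/2$. Suppose that in $B(x_0,r_1)$ either

(a) the directional and center conditions hold with $k\equiv L$, as they do under Eq.(7); or

(b) the directional condition holds with $k\equiv K$, and $L\ge KM_G(2\beta)$.

Then Theorem 1 applies with $h(t)=\beta-t+Lt^2/2$. In particular, with $\zeta=r_1/r_2$,
$$\|u_n\|\le\frac{\zeta^{2^n-1}}{1+\zeta+\dots+\zeta^{2^n-1}}\,r_1.\tag{15}$$
In (b) one may take $L=Ke^{\mu\beta}$ on any group, $L=K(1+c\beta)$ on a two-step nilpotent group, and $L=K$ for a bi-invariant metric.

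**Proof** Take $M=1$ in (a) and $M=L/K$ in (b). The right side of Eq.(15) is the classical expression for $r_1-t_n$ (Wang and Li, 2007, Eq.(16)). The listed values of $L$ come from Eq.(3) and the line after it. □

**Remark 1** For $G=\mathbb R$, $x_0=0$ and $f(t)=\beta-t+Lt^2/2$, Eqs.(13)–(15) are equalities, and there is no zero if $L\beta>1/2$. So these constants are optimal.

Eq.(14) is the Abelian estimate (22) of Wang and Li (2007). It implies their estimate (23), which is Eq.(15) with $\|u_0\|$ in place of $r_1$. We do not decide whether that replacement is valid when $\mu>0$. For Eq.(14) itself the answer is complete.

**Theorem 2** Fix $G$ and its left-invariant metric. Eq.(14) holds for all $f$, $x_0$ and $L$ satisfying $L\beta\le1/2$ and Eq.(7) with $r=r_1$ if and only if the metric is bi-invariant.

**Proof** Sufficiency is part of Theorem 1. Suppose that $\mu>0$. Since $[w,w]=0$, we can find orthonormal $a,w$ with $\nu:=-\langle[a,w],w\rangle>0$.

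Near $x_0=e$, use the coordinates $x=\exp(y)\exp(sa)$ with $y\perp a$, in which $X_a=\partial/\partial s$. For small $\tau>0$, let $f$ be a smooth map on $G$ given on a fixed neighborhood of $e$ by
$$f(x)=y+(s-\tau)a+\frac{s^2-\tau^2}{8\tau}\,w.$$
Then $\mathrm df_e=I$ and $v_0=\tau a+\tau w/8$. Take $\beta=\|v_0\|=\sqrt{65}\,\tau/8$.

On $B(e,3\tau)$ we have $s=O(\tau)$ and $X_us=\langle u,a\rangle+O(\tau)\|u\|$. Hence
$$X_uX_vf=\frac{\langle u,a\rangle\langle v,a\rangle}{4\tau}\,w+E(u,v),$$
where $E$ is bilinear, $E(a,a)=0$, and $\|E\|\le C$ with $C$ independent of $\tau$. For unit $u,v$, let $\delta$ be the larger of the norms of their components orthogonal to $a$. Then
$$\|X_uX_vf\|\le\frac{1-\delta^2/2}{4\tau}+2C\delta\le\frac1{4\tau}+8C^2\tau=:L.$$
For small $\tau$ we have $L\beta<1/2$ and $\tau\le r_1\le3\tau$. Integration along minimizing geodesics gives Eq.(7).

The zero $\exp(\tau a)$ lies in $C_{r_1}(e)$, so it equals $x^*$ by Lemma 3(ii). Thus $\|u_0\|=\tau$, and the Baker–Campbell–Hausdorff formula gives
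$$u_1=\log\big(\exp(-\tau a)\exp v_0\big)=\frac\tau8w-\frac{\tau^2}{16}[a,w]+O(\tau^3).$$
Therefore $\|u_1\|\ge\langle u_1,w\rangle=\tau/8+\nu\tau^2/16+O(\tau^3)$. Since $r_1-t_1=Lr_1^2/2$, Eq.(14) with $n=0$ would give
$$\|u_1\|\le L\tau^2/2=\tau/8+O(\tau^3).$$
This is false for small $\tau$. □

**Remark 2** Under the center condition, $h$ can have a zero only if $k(0+)\beta\le1/2$. By Lemma 1, the classical and $L$-average criteria therefore force $c\beta\le1$. More generally, an argument that inverts $\mathrm df_{x_1}$ by requiring $L_0\beta<1$ for a center Lipschitz constant $L_0$ forces $c\beta<2$. Alternative (b) has no such restriction. The refinements that exploit a small ratio $L_0/L$ address a different loss, and are not consequences of Theorem 1.

**Example 1** Let $G=SO(N)$, $N\ge2$, with the Frobenius inner product, which gives a bi-invariant metric. Let $x_0=I$ and $f(x)=x-x^{\mathrm T}+Q$, where $Q\ne0$ is skew-symmetric. Wang and Li (2007) proved convergence for $\|Q\|_{\mathrm F}\le1$.

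Here $\beta=\|Q\|_{\mathrm F}/2$ and
$$X_uX_uF(x)=\tfrac12(xu^2-u^2x^{-1}).$$
The eigenvalues of $x$ are $e^{\mathrm i\theta_j}$ with $|\theta_j|\le\rho(x)/\sqrt2$. In a unitary eigenbasis of $x$, the expression above multiplies the $(j,l)$ entry of $u^2$ by a number of modulus $|\sin((\theta_j+\theta_l)/2)|$. Also $\|u^2\|_{\mathrm F}\le\|u\|_{\mathrm F}^2/\sqrt2$ for skew-symmetric $u$. So we may take $r=\pi/\sqrt2$, $M=1$ and
$$k(t)=\frac{\sin(t/\sqrt2)}{\sqrt2},\qquad h(t)=\beta-\sqrt2\sin(t/\sqrt2).$$

Theorem 1 gives convergence whenever $\|Q\|_{\mathrm F}\le2\sqrt2$. This bound is exact: a matrix $Q$ of rank two and larger Frobenius norm has spectral norm above 2, and then $f$ has no zero.

For $N\ge4$, left multiplication by the quaternions $\mathbf i/2$ and $\mathbf j/2$ shows that $c\ge1$. By Remark 2, the $L$-average criterion cannot then go beyond $\|Q\|_{\mathrm F}=2$, whatever majorant is chosen.

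**Example 2** Let $G$ be the Heisenberg group, with orthonormal basis $e_1,e_2,e_3$, where $[e_1,e_2]=e_3$ is central. Then $c=1$. In exponential coordinates $x=(p,q,z)$, the product is $xx'=x+x'+\frac12[x,x']$, and $X_uX_u$ annihilates each coordinate.

For $f(x)=x-b+\frac K2p^2e_1$ and $x_0=0$, Corollary 1 applies if $K\|b\|(1+\|b\|)\le1/2$. As $K\to0$, this admits arbitrarily large $\beta=\|b\|$, while the criteria in Remark 2 require $\beta<2$.

We now show that the factor $M_G$ cannot be replaced by a constant. Let $\delta_s(p,q,z)=(sp,sq,s^2z)$, which is an automorphism for $s>0$. Choose a smooth function $\chi$, compactly supported in $\{|p|<1\}$ and equal to $z$ near 0. Put
$$\phi=\sum_{j=1}^N4^j\,\chi\circ\delta_{2^{-j}}.$$
Since $\|\delta_{2^{-j}}u\|\le2^{-j}\|u\|$, applying $X_uX_u$ to the $j$th term gives $O(\|u\|^2)$, uniformly in $j$. The result vanishes unless $\delta_{2^{-j}}x$ lies in a fixed compact set avoiding 0. For each $x$ this happens for a uniformly bounded number of $j$. Hence $|X_uX_u\phi|\le C\|u\|^2$ with $C$ independent of $N$, while $\phi=Nz$ near 0.

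Let $\beta=2^N$, $b=(\beta,0,0)$ and
$$f(x)=x-b+\frac{p^2+2\phi(b^{-1}x)}{N\beta}\,e_2,\qquad\text{where }b^{-1}x=(p-\beta,\;q,\;z-\beta q/2).$$
The directional condition holds on all of $G$ with $K\beta=(2+2C)/N$. The term containing $\phi$ vanishes near 0, so $\mathrm df_0=I$ and $x_1=b$. Near $b$,
$$f(x)=\Big(p-\beta,\;\frac{p^2}{N\beta}+\frac{2z}\beta,\;z\Big).$$
Thus $f(b)=(0,\beta/N,0)$ is outside the range of $\mathrm df_b$. The second Newton step does not exist, although $K\beta\to0$ as $N\to\infty$.

## UNIQUENESS OF THE ZERO OF $f$

We treat exponential balls first, and then metric balls, which can be larger when $\mu>0$.

**Theorem 3** Assume (H), and let $s\le r$ satisfy $s=r_1$ or $h(s)<0$. Then $x^*$ is the only zero of $f$ in $C_s(x_0)$.

**Proof** Let $x_0\exp u$ be a zero with $\|u\|\le s$. Then $u=-F(x_0)-R(x_0,u)$, and Eq.(11) gives $h(\|u\|)\ge0$. By convexity, $h<0$ on $(r_1,s]$, so $\|u\|\le r_1$. Lemma 3(ii), with $(z,t,m)=(x_0,0,1)$, gives $x_0\exp u=\psi(-F(x_0))=x^*$. □

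For quadratic $h$, this covers every $s\le r$ with $r_1\le s<r_2$. The example in Remark 1 shows that $r_2$ is optimal.

**Theorem 4** Suppose that $f$ satisfies the $k$-Lipschitz condition in $B(x_0,r)$, that $\int_0^rk\le1$, and that $h$, with $M=1$, has a zero in $[0,r]$. Then $x^*$ is the only zero of $f$ in $B(x_0,r)$. In particular, this holds under Eq.(7) if $L\beta\le1/2$ and $r_1\le r\le1/L$.

**Proof** The function $h$ decreases strictly on $[0,r]$. Increasing $\beta$ does not change the iterates, so we may assume that $r_1=r$. Then
$$\beta=r-\int_0^r(r-s)k(s)\,\mathrm ds\ge\int_0^rsk(s)\,\mathrm ds.\tag{16}$$
Take $H$ and $\psi$ from Lemma 3 with $(z,t,m)=(x_0,0,1)$, and put
$$Z=\{x\in B(x_0,r):\|H(x)\|\le\beta\},\qquad W=\{x\in Z:x\ne\psi(H(x))\}.$$
The set $Z$ is compact and contains all zeros of $f$ in the ball, and $W$ is open in $Z$. It suffices to prove that $W$ is empty. Suppose that it is not.

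The function $\rho$ attains a minimum on $W$. This is clear if $\rho\equiv r$ on $W$. Otherwise, let $\bar x$ minimize $\rho$ on $\overline W$. Then $\rho(\bar x)<r$, so $H$ is injective near $\bar x$ by Eq.(10). If $\bar x=\psi(H(\bar x))$, the same identity would hold at all nearby points of $Z$, contradicting $\bar x\in\overline W$. Hence $\bar x\in W$.

Fix a minimizer $\bar x\in W$ and put $t=\rho(\bar x)$. Then $t>0$, since $x_0\notin W$. Because $W$ is open in $Z$,
$$\|H(x)\|>\beta\quad\text{for all }x\text{ near }\bar x\text{ with }\rho(x)<t.\tag{17}$$
Let $\gamma:[0,t]\to G$ be a unit-speed minimizing geodesic from $x_0$ to $\bar x$, with velocity $\xi$. Applying Eq.(17) along $\gamma$ shows that $\|H(\bar x)\|=\beta$. Put
$$p=H(\bar x)/\beta,\qquad q(s)=A(\gamma(s))^{\mathrm T}p.$$
If $\langle w,\xi(t)\rangle<0$, the first variation of length gives $\rho(\bar x\exp(\varepsilon w))<t$ for small $\varepsilon>0$. Eq.(17) then gives $\langle q(t),w\rangle\ge0$. Consequently $q(t)=-\alpha\xi(t)$ for some $\alpha\ge0$.

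By Lemma 1, $\|\xi'\|\le c\le2k(0+)\le2/r$. The angle between $\xi(s)$ and $\xi(t)$ is therefore at most $2(t-s)/r\le2<\pi$. It follows that
$$\int_0^t\langle\xi(t),\xi(s)\rangle\,\mathrm ds\ge\frac r2\sin\frac{2t}r>0,$$
so $\int_0^t\langle q(t),\xi(s)\rangle\,\mathrm ds\le0$. Let $\kappa(s)=\int_s^tk$. Eqs.(8) and (16) give
$$\beta=\int_0^t\langle q(s),\xi(s)\rangle\,\mathrm ds\le\int_0^t\langle q(s)-q(t),\xi(s)\rangle\,\mathrm ds\le\int_0^t\kappa(s)\,\mathrm ds=\int_0^tsk(s)\,\mathrm ds\le\beta.$$
Equality holds throughout, so $q(s)-q(t)=\kappa(s)\xi(s)$ for all $s$. For $s<s'<t$, Eq.(8) now gives
$$\|\kappa(s)\xi(s)-\kappa(s')\xi(s')\|\le\kappa(s)-\kappa(s').$$
Since $\kappa(s')>0$ and both velocities are unit vectors, $\xi(s)=\xi(s')$. Thus $\xi$ is constant, and $\bar x=x_0\exp(t\xi)\in C_r(x_0)$. Lemma 3(ii) gives $\bar x\notin W$, a contradiction. □

**Remark 3** Since $r_2\to1/L$ as $L\beta\to1/2$, the radius $1/L$ in Theorem 4 is the largest one valid for all $L\beta\le1/2$. For bi-invariant metrics the two kinds of balls coincide, so Theorem 3 reaches every radius below $r_2$ on which its hypothesis holds. We leave open whether the same is true of metric balls for every left-invariant metric.
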